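\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

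\begin{document}

\title{\sffamily The maximally monotone operators on $\RR^n$\\
that are generated by linear relations and\\
subdifferentials of polyhedral functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Every operator built from monotone linear relations and subdifferentials of
polyhedral functions by finitely many sums, inversions and linear compositions
is monotone and piecewise polyhedral. We determine which maximally monotone
operators on $\RR^n$ arise in this way.

They are exactly the piecewise polyhedral ones for which shortest chains in the
graph, with links measured by $\sqrt{\scal{x-y}{x^*-y^*}}$, need only a bounded
number of links. Each of them comes from a single sum $A+\partial f$, that is,
from one monotone affine variational inequality. The criterion holds for every
piecewise polyhedral maximally monotone operator that is strictly monotone.
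We also prove that every strictly convex piecewise linear-quadratic function is
the value function of a convex quadratic program. Strictness cannot be dropped
from either statement, as an explicit convex function on the plane with five
quadratic pieces shows.
\end{abstract}

\section{Introduction}

All spaces below are finite-dimensional and Euclidean unless we say otherwise.
We identify each space with its dual, but we keep stars on dual variables. On
$\RR^n\times\RR^n$ we use the quadratic form
\begin{equation*}
q(x,x^*)=\scal{x}{x^*}.
\end{equation*}
An operator $T\colon\RR^n\To\RR^n$, with graph $\gra T$ and domain $\dom T$, is
\emph{monotone} when $q(p-p')\geq0$ for all $p,p'\in\gra T$. It is
\emph{strictly monotone} when, in addition, this inequality is strict for points
with different first components. It is \emph{maximally monotone} when its graph
is maximal among monotone graphs, and it is a \emph{linear relation} when its
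graph is a subspace. For a linear map $L$ we write
$L\triangleright T=(LT^{-1}L^*)^{-1}$, so that
\begin{equation*}
\gra(L\triangleright T)=\{(Lu,x^*)\mid L^*x^*\in Tu\}.
\end{equation*}
If $L$ is a coordinate projection, this is the Schur complement of $T$.

A \emph{polyhedron} is a nonempty intersection of finitely many closed
half-spaces, and $T$ is \emph{piecewise polyhedral} if $\gra T$ is a finite
union of polyhedra. A proper function is \emph{polyhedral} if its epigraph is a
polyhedron. It is \emph{piecewise linear-quadratic} if its domain is a finite
union of polyhedra on each of which it is a polynomial of degree at most two.
We call a proper function $\Phi$ a \emph{QP function} if it is the value
function of a convex quadratic program:
\begin{equation}\label{e:qp}
\Phi(x)=\inf\big\{\tfrac12\|Wu\|^2+g(u)\mid Lu=x\big\},
\end{equation}
where $W,L$ are linear and $g$ is polyhedral. The symbols $\partial f$, $f^*$,
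$\iota_C$, $N_C$, $\aff C$, $\ri C$ and $\rec C$ stand for the subdifferential,
conjugate, indicator function, normal cone operator, affine hull, relative
interior and recession cone; see \cite{Rock,RW}. Finally, $\widehat C$ is the
closure of $\{(tx,t)\mid x\in C,\ t>0\}$, and $\NN=\{1,2,\ldots\}$.

Linear relations and subdifferentials are the two basic sources of monotone
operators, and they combine well. Following work on normal cones \cite{BWY},
Yao \cite{Yao} proved that in every Banach space the sum $A+\partial f$ of a
maximally monotone linear relation and the subdifferential of a proper lower
semicontinuous convex function is maximally monotone under Rockafellar's
constraint qualification; see also \cite{BY}. For general summands this is now
known to be false \cite{Yang,Bot}. It is natural to ask how much of the theory
the two classes generate. Sums alone do not give every maximally monotone
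operator \cite{BW}. On the other hand, Fitzpatrick's function \cite{Fitz}
exhibits every maximally monotone operator on $\RR^n$ as
$L\triangleright(A+\partial f)$ (see Lemma~\ref{l:fitz}), at the price of a
function $f$ that is no simpler than the operator itself.

The question has real content when $f$ must be polyhedral. Call an operator
\emph{elementary} if it belongs to the smallest class that contains all monotone
linear relations and all subdifferentials of polyhedral functions, in all
dimensions, and is closed under
\begin{equation*}
(T_1,T_2)\mapsto T_1+T_2,\qquad T\mapsto T^{-1},\qquad T\mapsto L^*TL .
\end{equation*}
These are the operators of linear programming, convex quadratic programming and
monotone linear complementarity. Elementary operators are monotone and piecewise
polyhedral, and these two properties are what is used in much of their theory
\cite{Rob,RW,LRS}. Is every piecewise polyhedral maximally monotone operator
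elementary?

The answer is negative, and we find the exact obstruction. For a monotone $T$,
points $p,p'\in\gra T$ and $k\in\NN$, set
\begin{equation}\label{e:dk}
d_k(p,p')=\inf\Big\{\sum_{j=1}^k\sqrt{q(p_j-p_{j-1})}\ \Big|\
p_0,\ldots,p_k\in\gra T,\ p_0=p,\ p_k=p'\Big\}.
\end{equation}
We call $p_0,\ldots,p_k$ a \emph{chain with $k$ links}, and the sum its
\emph{length}. Clearly $d_1\geq d_2\geq\cdots$; put $d=\inf_kd_k$. If
$d_k=d_{k+1}$ on $\gra T\times\gra T$, then induction gives $d_k=d$. We show:
\begin{itemize}
\item A maximally monotone operator on $\RR^n$ is elementary if and only if it
is piecewise polyhedral and $d_k=d_{k+1}$ for some $k$. It then equals
$L\triangleright(A+\partial f)$ for a monotone matrix $A$ and a polyhedral $f$
(Theorem~\ref{t:main}).
\item Every strictly monotone, piecewise polyhedral, maximally monotone operator
is elementary (Theorem~\ref{t:strict}). Every strictly convex piecewise
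linear-quadratic function is a QP function (Theorem~\ref{t:plq}).
\item There is a convex piecewise linear-quadratic function on $\RR^2$ that is
not a QP function and whose subdifferential is not elementary
(Example~\ref{ex:main}).
\end{itemize}
The proof turns the problem into one of folding $\gra T$ isometrically into a
Euclidean space, using finitely many pieces. The folding is obtained by sorting
the values of a discretized Gaussian functional.

Section~\ref{s:aux} contains the known facts that we use, followed by the lemmas
on chains, triangulations and sorting. The theorems are proved in
Section~\ref{s:main}, which ends with the example and a comparison with earlier
work.

\section{Auxiliary Results}\label{s:aux}

\begin{fact}[Minty]\label{f:minty}
\emph{(See \cite[Theorems~12.15 and~12.41]{RW}.)}
If $T\colon\RR^n\To\RR^n$ is maximally monotone, then $(x,x^*)\mapsto x+x^*$ is
a bijection of $\gra T$ onto $\RR^n$, and $\overline{\dom T}$ is convex.
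\end{fact}

\begin{fact}\label{f:poly}
\emph{(See \cite[Sections~19 and~23]{Rock}.)}
If $P$ is a polyhedron and $L$ is linear, then $LP$ is a polyhedron,
$\rec(LP)=L(\rec P)$, and $\widehat P$ is a finitely generated cone whose part
at height $t=0$ is $\rec P\times\{0\}$. If $f$ is polyhedral, then so is $f^*$,
and $\partial f$ is piecewise polyhedral and has only finitely many different
values $\partial f(x)$.
\end{fact}

\begin{fact}[Frank and Wolfe]\label{f:fw}
\emph{(See \cite{FW}.)}
A polynomial of degree at most two that is bounded below on a polyhedron attains
its infimum there.
\end{fact}

\begin{fact}\label{f:conj}
\emph{(See \cite[Theorems~11.13 and~11.14]{RW}.)}
If $f\colon\RR^n\to\RR$ is convex, differentiable and piecewise
linear-quadratic, then $f^*$ is piecewise linear-quadratic and is strictly
convex on $\ri\dom f^*$.
\end{fact}

\begin{fact}[Hardy and Littlewood]\label{f:hl}
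\emph{(See \cite[Chapter~X]{HLP}.)}
For a bounded random variable $\xi$, let $\xi^\uparrow\in L^2(0,1)$ be the
nondecreasing function with the same distribution. Then
$\EE(\xi\eta)\leq\int_0^1\xi^\uparrow\eta^\uparrow$ for all bounded random
variables $\xi,\eta$ on a common probability space.
\end{fact}

The first lemma is standard; part (ii) is essentially due to Fitzpatrick
\cite{Fitz}.

\begin{lemma}\label{l:fitz}
\emph{(i)} If $\Phi$ is a QP function, then $\partial\Phi$ is elementary and
$\Phi^*$ is a QP function.

\emph{(ii)} Let $T$ be maximally monotone, and let $\Phi$ be convex with
$\Phi\geq q$ everywhere and $\Phi=q$ on $\gra T$. Then
$T=L\triangleright(A+\partial(\tfrac12\Phi))$, where $L(x,x^*)=x$ and
$A(x,x^*)=\tfrac12(x^*,-x)$.
\end{lemma}

\begin{proof}
(i) By Fact~\ref{f:fw}, the infimum in \eqref{e:qp} is attained when it is
finite. Hence $\partial\Phi=L\triangleright(W^*W+\partial g)$. By Fenchel
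duality, $\Phi^*(x^*)=\min_z\big(\tfrac12\|z\|^2+g^*(L^*x^*-W^*z)\big)$, and
$g^*$ is polyhedral.

(ii) Each $p=(x,x^*)\in\gra T$ minimizes $\Phi-q$, so
$(x^*,x)=\nabla q(p)\in\partial\Phi(p)$. Thus
$L^*x^*=(x^*,0)\in Ap+\partial(\tfrac12\Phi)(p)$. The monotone operator
$L\triangleright(A+\partial(\tfrac12\Phi))$ therefore extends $T$, and so it
equals $T$.
\end{proof}

We say that $T$ \emph{has $c$ modes} if there are a map $w$ from $\gra T$ into
an inner product space and a partition of $\gra T$ into at most $c$ sets, the
modes, such that
\begin{equation}\label{e:short}
\|w(p)-w(p')\|^2\leq q(p-p'),\quad\forall p,p'\in\gra T,
\end{equation}
with equality when $p$ and $p'$ belong to the same mode.

\begin{lemma}\label{l:modes}
\emph{(i)} A monotone linear relation has one mode. If $f$ is proper and convex
and $\partial f$ has $c$ different nonempty values, then $\partial f$ has $c$
modes.

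\emph{(ii)} If $T_1$ and $T_2$ have $c_1$ and $c_2$ modes, then $T_1^{-1}$ and
$L^*T_1L$ have $c_1$ modes, and $T_1+T_2$ has $c_1c_2$ modes.

\emph{(iii)} If $T$ has $c$ modes, then $d(p,p')=d_1(p,p')$ whenever $p,p'$ lie
in the same mode, and $d_{2c-1}=d_{2c}$.
\end{lemma}

\begin{proof}
(i) On the graph of a monotone linear relation, $q$ is positive semidefinite, so
it equals $\|w(\cdot)\|^2$ for a linear $w$. For $\partial f$, take $w=0$ and
group the points $(x,x^*)$ by the set $\partial f(x)$. If
$x^*,y^*\in\partial f(x)=\partial f(y)$, then monotonicity gives both
$\scal{x-y}{x^*-y^*}\geq0$ and $\scal{x-y}{y^*-x^*}\geq0$.

(ii) Inversion preserves $q$. To a point $(x,x^*)$ of $\gra(L^*T_1L)$, assign a
point $(Lx,y^*)\in\gra T_1$ with $L^*y^*=x^*$. This preserves $q$ on
differences, so $w$ and the modes can be pulled back. For a point of
$\gra(T_1+T_2)$, fix a decomposition $x^*=x_1^*+x_2^*$ with $x_i^*\in T_ix$.
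Use $w=(w_1(x,x_1^*),w_2(x,x_2^*))$ and pairs of modes.

(iii) By \eqref{e:short}, every chain from $p$ to $p'$ has length at least
$\|w(p)-w(p')\|$, which gives the first assertion. A chain with $2c$ links has
three points in one mode. Joining the first and the last of these directly
removes at least one link and does not increase the length.
\end{proof}

\begin{lemma}\label{l:chain}
Let $T$ be maximally monotone with $\gra T=P_1\cup\cdots\cup P_c$, where the
$P_i$ are polyhedra. Any $p,p'\in\gra T$ are joined by a chain of length at most
$\sqrt{q(p-p')}$ with at most $c$ links, each of which has both ends in one
$P_i$.
\end{lemma}

\begin{proof}
Put $\pi_\pm(x,x^*)=\tfrac12(x\pm x^*)$, so that
$q=\|\pi_+(\cdot)\|^2-\|\pi_-(\cdot)\|^2$. By Fact~\ref{f:minty}, the polyhedra
$\pi_+P_i$ cover the segment $[\pi_+p,\pi_+p']$. Cut it into at most $c$
consecutive segments, each inside one $\pi_+P_i$, and lift the endpoints to
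$p=p_0,\ldots,p_r=p'$ in $\gra T$. Let $a_j=\|\pi_+(p_j-p_{j-1})\|$,
$b_j=\|\pi_-(p_j-p_{j-1})\|$ and $\ell_j=\sqrt{q(p_j-p_{j-1})}$. Then
$a_j=\|(b_j,\ell_j)\|$, and the triangle inequality in the plane gives
\begin{equation*}
\Big(\sum\ell_j\Big)^2\leq\Big(\sum a_j\Big)^2-\Big(\sum b_j\Big)^2
\leq\|\pi_+(p-p')\|^2-\|\pi_-(p-p')\|^2 .\qedhere
\end{equation*}
\end{proof}

In the next lemma we work in a finite disjoint union of Euclidean spaces. A
\emph{conical set} is a finite union of polyhedral cones, each lying in one of
these spaces. A \emph{triangulation} of a conical set $Z$ is a finite family of
cones, each generated by linearly independent vectors, that is closed under
taking faces and whose relative interiors partition $Z$. Two such cones that
meet do so in a common face.

\begin{lemma}\label{l:tri}
Let $Z$ be a conical set, and let $\mathcal G$ be a finite set of linear
bijections between polyhedral cones that is closed under inversion. Suppose that
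$\gamma(Z\cap\dom\gamma)\subseteq Z$ for all $\gamma\in\mathcal G$, and that
``$z'=\gamma z$ for some $\gamma\in\mathcal G$'' is an equivalence relation on
$Z$. Let $\mathcal F$ be a finite family of conical sets that includes every
$\dom\gamma$. Then $Z$ has a triangulation $\Sigma$ such that
\begin{enumerate}
\item[\rm(i)] $F\cap Z$ is a union of members of $\Sigma$ for every
$F\in\mathcal F$;
\item[\rm(ii)] $\gamma\sigma\in\Sigma$ whenever $\gamma\in\mathcal G$,
$\sigma\in\Sigma$ and $\sigma\subseteq\dom\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $r=\dim Z$, the case $r=0$ being trivial. In each space,
choose finitely many hyperplanes with intersection $\{0\}$, so that $Z$ and all
members of $\mathcal F$ are unions of relatively open cells of the resulting
arrangements. Let $\Gamma(z)$ be the cell containing $z$. The cells of dimension
$r$ in $Z$ are open in $Z$. Let $Z_0$ be the union of the other cells in $Z$,
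and put $Z'=\bigcup_\gamma\gamma(Z_0\cap\dom\gamma)$. This is a conical set of
dimension less than $r$, and it is a union of equivalence classes.

For $z\in Z\smallsetminus Z'$, set
\begin{equation*}
U(z)=\{z'\in\Gamma(z)\mid\gamma z'\in\Gamma(\gamma z)\text{ for all }
\gamma\in\mathcal G\text{ with }z\in\dom\gamma\}.
\end{equation*}
This set is convex, is open in $Z$, and is described by finitely many
homogeneous linear equations and strict inequalities. All points of $\Gamma(z)$
lie in the same domains. Hence $z'\in U(z)$ implies $z'\notin Z'$ and
$U(z')=U(z)$. The finitely many sets $U(z)$ are therefore the connected
components of $Z\smallsetminus Z'$. The closure of a component $U$ is a pointed
polyhedral cone with relative interior $U$ and relative boundary
$\overline U\cap Z'$.

If $\dom\gamma$ meets $U$, then it contains $U$, and the connected set
$\gamma U$ lies in a component. Applying this also to $\gamma^{-1}$, we see that
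$\gamma U$ is a component. For each orbit of components, fix an equivalence
class $O$ that meets them. For $U$ in that orbit, let $b_U\in U$ be the
barycenter of the finite set $O\cap U$. Since $\gamma$ maps $O\cap U$
bijectively onto $O\cap\gamma U$, we have $\gamma b_U=b_{\gamma U}$.

Apply the induction hypothesis to $Z'$, after adding the cones $\overline U$ to
$\mathcal F$, and call the result $\Sigma'$. Each point of $U$ is uniquely of
the form $z'+\lambda b_U$ with $z'\in\overline U\cap Z'$ and $\lambda>0$. So
\begin{equation*}
\Sigma=\Sigma'\cup\{\sigma+\RR_+b_U\mid U\text{ is a component},\
\sigma\in\Sigma',\ \sigma\subseteq\overline U\}
\end{equation*}
is a triangulation of $Z$. It satisfies (i) because each $F\in\mathcal F$ either
contains $\overline U$ or misses $U$. It satisfies (ii) because $\Sigma'$ does
and $\gamma b_U=b_{\gamma U}$.
\end{proof}

When $\mathcal G$ consists of identity maps, Lemma~\ref{l:tri} simply provides a
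triangulation adapted to $\mathcal F$. We now come to the main tool.

\begin{lemma}[Sorting]\label{l:sort}
Let $\mathcal V$ be a finite family of Euclidean spaces, each with a chosen
basis, and let $\varepsilon>0$. There are $N\in\NN$ and maps
$w_V\colon V\to\RR^N$, $V\in\mathcal V$, with the following properties.
\begin{enumerate}
\item[\rm(i)] $V$ is a finite union of polyhedral cones, on each of which $w_V$
agrees with a linear isometry.
\item[\rm(ii)] Let $v_1,\ldots,v_r$ and $v_1',\ldots,v_r'$, where $r\geq0$, be
lists of distinct basis vectors of $V$ and of $V'$ with the same Gram matrix.
Let $a\in V$ be orthogonal to all $v_i$, and let $a'\in V'$ be orthogonal to all
$v_i'$. Then, for all real $\lambda_i,\lambda_i'$,
\begin{equation*}
\Big\langle w_V\Big(\sum\lambda_iv_i+a\Big),
w_{V'}\Big(\sum\lambda_i'v_i'+a'\Big)\Big\rangle
\geq\sum_{i,j}\lambda_i\lambda_j'\scal{v_i}{v_j}+(1-\varepsilon)\|a\|\,\|a'\|.
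\end{equation*}
\item[\rm(iii)] For such lists,
$w_V(\sum\lambda_iv_i)=w_{V'}(\sum\lambda_iv_i')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa>0$ be small. The constants in $O(\cdot)$ below depend only on
$\mathcal V$ and its bases. For $V\in\mathcal V$ with basis $(v_i)$ and Gram
matrix $G$, let $\zeta$ be a centered Gaussian linear functional on $V$ for
which $(\zeta(v_i))_i$ has the positive definite covariance matrix
$G-\kappa\Id$. Choose one step function $\varphi\colon\RR\to\RR$ with finitely
many values, so close to the identity that the following holds for every $V$:
we have $\|\varphi(\zeta(v_i))-\zeta(v_i)\|_{L^2}\leq\sqrt\kappa$, and the numbers
\begin{equation*}
H_{ij}=G_{ij}-\EE\big[\varphi(\zeta(v_i))\varphi(\zeta(v_j))\big]
\end{equation*}
satisfy $\kappa/2\leq H_{ii}\leq2\kappa$ and $\sum_{i<j}|H_{ij}|\leq\kappa/2$.
Let $(\omega_i)$ be random signs, independent of $\zeta$, whose law has the
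nonnegative density
\begin{equation*}
1+\sum_{i<j}\frac{H_{ij}}{\sqrt{H_{ii}H_{jj}}}\,\omega_i\omega_j
\end{equation*}
with respect to the uniform law. Define a random linear functional $\xi$ on $V$
by $\xi(v_i)=\varphi(\zeta(v_i))+\sqrt{H_{ii}}\,\omega_i$. Since
$\EE\omega_i=0$ and $\EE(\omega_i\omega_j)=H_{ij}/\sqrt{H_{ii}H_{jj}}$, we get
\begin{equation}\label{e:mom}
\EE\big[\xi(p)\xi(p')\big]=\scal{p}{p'},\qquad
\|\xi(p)-\zeta(p)\|_{L^2}=O(\sqrt\kappa)\|p\|,\quad\forall p,p'\in V.
\end{equation}
Set $w_V(p)=\xi(p)^\uparrow$.

(i) The functional $\xi$ takes finitely many values $\ell_1,\ldots,\ell_m$.
Consider a cone on which $\ell_1(p),\ldots,\ell_m(p)$ are in a fixed order.
There $w_V(p)$ is the step function that takes these values on fixed intervals,
whose lengths are the corresponding probabilities. This formula is linear in
$p$, and it is an isometry by \eqref{e:mom}. Only finitely many intervals occur,
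so all the maps $w_V$ take values in one finite-dimensional subspace of
$L^2(0,1)$.

(ii) Mark the objects attached to $V'$ with primes. The law of
$(\zeta(v_i),\omega_i)_{i\leq r}$ and the numbers $H_{ii}$, $i\leq r$, depend
only on the Gram matrix of $v_1,\ldots,v_r$. Suppose first that $a,a'\neq0$.
Subtract from $\zeta(a)$ its $L^2$ projection onto the span of
$\zeta(v_1),\ldots,\zeta(v_r)$, and normalize. The result is a standard Gaussian
$\chi$ that is independent of $(\zeta(v_i),\omega_i)_{i\leq r}$. We have
$\EE[\zeta(a)\zeta(v_i)]=O(\kappa)\|a\|$ for $i\leq r$, and
$\EE[\zeta(a)^2]=(1+O(\kappa))\|a\|^2$. With \eqref{e:mom}, this yields
\begin{equation*}
\big\|\chi-\xi(a)/\|a\|\big\|_{L^2}=O(\sqrt\kappa).
\end{equation*}
The vector $(\chi,(\zeta(v_i),\omega_i)_{i\leq r})$ has the same law as its
primed counterpart. So we can realize both constructions on one probability
space in such a way that these two vectors coincide. Then
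$\xi(v_i)=\xi'(v_i')$ for $i\leq r$, and
$\EE[\xi(a)\xi'(a')]\geq(1-O(\kappa))\|a\|\,\|a'\|$. If $a=0$ or $a'=0$, we
reach the same conclusions by omitting $\chi$. The mixed terms vanish exactly:
by \eqref{e:mom}, $\EE[\xi(v_i)\xi'(a')]=\EE[\xi'(v_i')\xi'(a')]=0$, and
likewise $\EE[\xi(a)\xi'(v_i')]=0$. Now Fact~\ref{f:hl} gives (ii) for small
$\kappa$.

(iii) By (i), both vectors have squared norm $\|\sum\lambda_iv_i\|^2$. By (ii),
their inner product is at least this number.
\end{proof}

A \emph{generalized simplex} is a set
$S=\conv\{v_1,\ldots,v_r\}+\cone\{e_1,\ldots,e_s\}$, where $r\geq1$, $s\geq0$,
and the vectors $(v_i,1)$, $(e_j,0)$ are linearly independent. The $v_i$ are its
\emph{vertices} and the $e_j$ are its \emph{directions}. A \emph{marking} of $S$
consists of an inner product on the subspace parallel to $\aff S$, together with
numbers $\beta(v_i,e_j)$ that satisfy
\begin{equation}\label{e:beta}
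\beta(v,e)-\beta(v',e)=\scal{v-v'}{e}
\end{equation}
for this inner product. Faces inherit markings. A \emph{congruence} between
marked generalized simplices is an affine bijection that matches vertices with
vertices and directions with directions, and that preserves the inner product
and $\beta$.

\begin{lemma}\label{l:simplex}
For a finite family of marked generalized simplices $S$, there are maps
$w_S\colon S\to\RR^N$ such that each $S$ is a finite union of polyhedra on which
$w_S$ is an affine isometry, and such that $w_{S'}(\gamma z)=w_S(z)$ whenever
$\gamma$ is a congruence from a face of $S$ containing $z$ onto a face of $S'$.
\end{lemma}

\begin{proof}
On $\spa\widehat S$, define a symmetric bilinear form $G$ by its values on the
basis vectors $\hat v=(v,1)$ and $\hat e=(e,0)$:
\begin{equation*}
G(\hat v,\hat v')=\Lambda-\tfrac12\|v-v'\|^2,\qquad
G(\hat v,\hat e)=\beta(v,e),\qquad G(\hat e,\hat e')=\scal{e}{e'}.
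\end{equation*}
If $\sum\lambda_i=0$, then
$-\tfrac12\sum\lambda_i\lambda_j\|v_i-v_j\|^2=\|\sum\lambda_iv_i\|^2$ and, by
\eqref{e:beta}, $\sum\lambda_i\beta(v_i,e)=\scal{\sum\lambda_iv_i}{e}$. So $G$
restricts to the given inner product on the hyperplane $t=0$. The constant
$\Lambda$ contributes $\Lambda t^2$ to the quadratic form. Hence one large
$\Lambda$ makes all the forms $G$ positive definite. Apply
Lemma~\ref{l:sort}(i) and (iii) to these Euclidean spaces, and restrict to
$t=1$.
\end{proof}

\section{Main Result}\label{s:main}

A \emph{folding} of $T$ is a map $w\colon\gra T\to\RR^N$ such that $\gra T$ is a
finite union of polyhedra, on each of which $w$ is affine and satisfies
$\|w(p)-w(p')\|^2=q(p-p')$.

\begin{theorem}\label{t:main}
Let $T\colon\RR^n\To\RR^n$ be maximally monotone. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $T$ is elementary.
\item[\rm(ii)] $T$ is piecewise polyhedral and $d_k=d_{k+1}$ for some $k\in\NN$.
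\item[\rm(iii)] $T$ has a folding.
\item[\rm(iv)] $T=L\triangleright(A+\partial f)$, where
$L\colon\RR^m\to\RR^n$ is linear, $A\colon\RR^m\to\RR^m$ is linear and monotone,
and $f=\scal{b}{\cdot}+\iota_C$ for a vector $b$ and a polyhedron $C$.
\item[\rm(v)] There is a QP function $\Phi$ on $\RR^n\times\RR^n$ with
$\Phi\geq q$ everywhere and $\Phi=q$ on $\gra T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (iv)$\Rightarrow$(i) is clear, and (v)$\Rightarrow$(i) follows
from Lemma~\ref{l:fitz}. Fact~\ref{f:poly} and Lemma~\ref{l:modes} give
(i)$\Rightarrow$(ii).

\medskip
(ii)$\Rightarrow$(iii): Write $\gra T=P_1\cup\cdots\cup P_c$ with polyhedra
$P_i$. We proceed in five steps.

\emph{Step 1: Euclidean pieces and gluing maps.}
By monotonicity, $q$ is positive semidefinite on the subspace parallel to
$\aff P_i$. Hence there is an affine map $\pi_i$ from $\aff P_i$ into a Euclidean
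space with $\|\pi_ip-\pi_ip'\|^2=q(p-p')$. We take these spaces to be disjoint,
and we set $Q_i=\pi_iP_i$ and $Q=\bigcup_iQ_i$. Whenever
$P_i\cap P_j\neq\varnothing$, the rule $\pi_ip\mapsto\pi_jp$ defines an affine
isometry of the polyhedron $\pi_i(P_i\cap P_j)$ onto $\pi_j(P_i\cap P_j)$. We
call these isometries \emph{gluing maps}. They include the identity of each
$Q_i$, and the inverse of a gluing map is a gluing map.

A \emph{path with $r$ crossings} from $z$ to $z'$ is a list
$z=z_0,z_0',z_1,z_1',\ldots,z_r,z_r'=z'$, where $z_l$ and $z_l'$ lie in the same
$Q_i$ and $z_l=\gamma_lz_{l-1}'$ for gluing maps $\gamma_1,\ldots,\gamma_r$. Its
length is $\sum_l\|z_l-z_l'\|$. The infimum $\delta(z,z')$ of the lengths of all
paths from $z$ to $z'$ satisfies the triangle inequality.

A path from $\pi_ip$ to $\pi_jp'$ lifts to a chain from $p$ to $p'$ of the same
length. Conversely, by Lemma~\ref{l:chain}, a chain from $p$ to $p'$ with $k$
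links gives a path from $\pi_ip$ to $\pi_jp'$ that is no longer and has at most
$K=ck+1$ crossings. Since $d=d_k$, and since identity maps can be inserted,
\begin{equation}\label{e:K}
\delta\text{ is finite and is the infimum over paths with exactly $K$ crossings.}
\end{equation}

\emph{Step 2: The identifications are given by finitely many maps.}
Let $\mathcal G_1$ be the finite set of compositions of $K$ gluing maps that
have nonempty domain. We claim that if $z'$ is obtained from $z$ by any number
of gluing maps, then $z'=\gamma z$ for some $\gamma\in\mathcal G_1$. Indeed,
$\delta(z,z')=0$. By \eqref{e:K}, there are paths from $z$ to $z'$ with $K$
crossings whose lengths tend to $0$, and we may assume that they all use the
same $\gamma_1,\ldots,\gamma_K$. The domains are closed, so passing to the limit
one crossing at a time gives $z'=\gamma_K\cdots\gamma_1z$.

We need the same at infinity. The linear part of a gluing map
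$\gamma\colon D\to D'$ is an isometry $\gamma^\infty$ of $\rec D$ onto
$\rec D'$. Let $\mathcal G_0$ be the finite set of compositions of $K$ such
linear parts. Suppose that $e'\in\rec Q_j$ is obtained from $e\in\rec Q_i$ by any
number of them, and fix $z\in Q_i$ and $z'\in Q_j$. Then
$\delta(z+se,z'+se')$ is bounded for $s\geq0$. For a single map this follows
from $\gamma(a+se)=\gamma a+s\gamma^\infty e$ with $a\in D$, and in general from
the triangle inequality. By \eqref{e:K}, along some sequence $s\to\infty$ there
are paths of bounded length from $z+se$ to $z'+se'$ that use the same
$\gamma_1,\ldots,\gamma_K$. Divide their points by $s$ and pass to the limit. We
get $e'=\gamma_K^\infty\cdots\gamma_1^\infty e$, so a member of $\mathcal G_0$
sends $e$ to $e'$.

\emph{Step 3: An invariant triangulation.}
Each $\gamma\in\mathcal G_1$ extends to a linear bijection $\hat\gamma$ on
$\widehat{\dom\gamma}$ by $\hat\gamma(tz,t)=(t\gamma z,t)$. Let the members of
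$\mathcal G_0$ act at height $t=0$. At that height each $\hat\gamma$ is a
restriction of a member of $\mathcal G_0$. By Step~2, all these maps together
satisfy the hypotheses of Lemma~\ref{l:tri} on $Z=\bigcup_i\widehat{Q_i}$. Take
the resulting triangulation, and scale its generators to the form $(v,1)$, or
$(e,0)$ with $\|e\|=1$. Its section at $t=1$ is a finite family $\mathcal S$ of
generalized simplices, closed under taking faces, whose relative interiors
partition $Q$. If $\gamma$ is a gluing map, then $\dom\gamma$ is a union of
members of $\mathcal S$, and $\gamma$ carries each of them onto a member of
$\mathcal S$, matching vertices with vertices and directions with directions.

\emph{Step 4: An invariant marking.}
Fix $o\in Q$. For $v\in Q_i$ and a unit vector $e\in\rec Q_i$, consider the
Busemann limit
\begin{equation*}
\beta(v,e)=\lim_{s\to\infty}\big(\delta(o,v+se)-s\big).
\end{equation*}
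The expression in parentheses is nonincreasing in $s$. There is a constant $c_0$
with $\|\gamma z\|\leq\|z\|+c_0$ for all gluing maps $\gamma$ and all
$z\in\dom\gamma$. So \eqref{e:K} gives $\delta(o,z)\geq\|z\|-\|o\|-Kc_0$, and
$\beta(v,e)$ is finite. For $v,v'\in Q_i$ we have
\begin{equation*}
\delta(o,v+se)-s\leq\big(\delta(o,v'+s'e)-s'\big)
+\big(\|v-v'+(s-s')e\|-(s-s')\big).
\end{equation*}
Letting $s\to\infty$ and then $s'\to\infty$, we obtain
$\beta(v,e)\leq\beta(v',e)+\scal{v-v'}{e}$. Exchanging $v$ and $v'$ proves
\eqref{e:beta}. Thus every member of $\mathcal S$ is marked. If the ray
$v+\RR_+e$ lies in the domain of a gluing map $\gamma$, then
$\beta(\gamma v,\gamma^\infty e)=\beta(v,e)$, because $\delta(z,\gamma z)=0$ on
that ray. Hence the gluing maps act on $\mathcal S$ by congruences.

\emph{Step 5: The folding.}
The maps given by Lemma~\ref{l:simplex} agree on common faces, so they define one
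map $w_0\colon Q\to\RR^N$. It satisfies $w_0(\gamma z)=w_0(z)$ for all gluing
maps $\gamma$. Therefore $w(p)=w_0(\pi_ip)$, for $p\in P_i$, is well defined on
$\gra T$. Each $Q_i$ is a finite union of polyhedra on which $w_0$ is an affine
isometry. Their preimages in $P_i$ show that $w$ is a folding.

\medskip
(iii)$\Rightarrow$(iv) and (v): Let $w$ be a folding with pieces
$P_1,\ldots,P_c$. Lemma~\ref{l:chain} and the triangle inequality show that
\eqref{e:short} holds on all of $\gra T$. The function $h=q-\|w\|^2$ is affine
on each $P_i$, since its second derivative vanishes along every segment in
$P_i$. So $g(p)=(x,x^*,w(p),h(p),1)$, where $p=(x,x^*)$, is affine on each
$P_i$. For vectors $g=(x,x^*,z,\eta,t)$ and $g'=(y,y^*,z',\eta',t')$, define the
symmetric bilinear form
\begin{equation*}
[g,g']=\eta t'+\eta't+2\scal{z}{z'}-\scal{x}{y^*}-\scal{y}{x^*}.
\end{equation*}
Then
\begin{equation}\label{e:slack}
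[g(p),g(p')]=q(p-p')-\|w(p)-w(p')\|^2\geq0,\quad\forall p,p'\in\gra T.
\end{equation}
By Fact~\ref{f:poly}, the closed cone spanned by $g(P_i)$ is finitely generated.
Let $g_1,\ldots,g_m$ list the generators of all these cones. By \eqref{e:slack},
homogeneity and continuity, $[g_j,g_l]\geq0$ for all $j,l$. Define linear maps
$L,M,W$ and vectors $b,\theta$ by
\begin{equation*}
\sum_{j=1}^mu_jg_j=\big(Lu,\,Mu,\,Wu,\,2\scal{b}{u},\,\scal{\theta}{u}\big),
\end{equation*}
and set $C=\{u\in\RR^m_+\mid\scal{\theta}{u}=1\}$. For all $u,v\in C$ we then
have
\begin{equation*}
B(u,v):=2\scal{b}{u+v}+2\scal{Wu}{Wv}-\scal{Lu}{Mv}-\scal{Lv}{Mu}\geq0 .
\end{equation*}

Let $p=(x,x^*)\in\gra T$. There is $u\in C$ with $g(p)=\sum u_jg_j$. Thus
$Lu=x$, $Mu=x^*$ and, by \eqref{e:slack}, $B(u,u)=0$. So $u$ minimizes the affine
function $B(u,\cdot)$ over $C$. The gradient of this function is
$2(Au+b-L^*x^*)$, where
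\begin{equation*}
A=W^*W+\tfrac12(L^*M-M^*L)
\end{equation*}
is monotone. Hence $L^*x^*\in Au+b+N_C(u)$. With $f=\scal{b}{\cdot}+\iota_C$,
the monotone operator $L\triangleright(A+\partial f)$ therefore extends $T$.
Maximality gives (iv).

Finally, $\|Wu\|^2+2\scal{b}{u}=q(Lu,Mu)+\tfrac12B(u,u)$ on $C$. So (v) holds
with
\begin{equation*}
\Phi(x,x^*)=\inf\big\{\|Wu\|^2+2\scal{b}{u}\mid u\in C,\ Lu=x,\ Mu=x^*\big\}.
\qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{r:one}
Condition (iv) says that $x^*\in Tx$ exactly when $x=Lu$ for a solution
$u\in C$ of the monotone affine variational inequality
$\scal{Au+b-L^*x^*}{v-u}\geq0$, $\forall v\in C$. For $n=1$ this applies to every
piecewise polyhedral maximally monotone operator: its graph is a polygonal line,
and signed arc length with respect to $\sqrt q$ is a folding.
\end{remark}

\begin{theorem}\label{t:strict}
Let $T\colon\RR^n\To\RR^n$ be maximally monotone, piecewise polyhedral and
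strictly monotone. Then $T$ is elementary.
\end{theorem}

\begin{proof}
Let $\gra T=P_1\cup\cdots\cup P_c$ with polyhedra $P_i$, and let $C_i$ be the
projection of $P_i$ on the first factor. The set $C=\dom T=\bigcup C_i$ is
closed, hence convex by Fact~\ref{f:minty}. Triangulate $\widehat C$ so that each
$\widehat{C_i}$ is a union of cones, fix a generator on each ray at height $0$,
and let $\mathcal S$ be the section at $t=1$. Each $S\in\mathcal S$ lies in some
$C_i$. Lifting its vertices to $P_i$ and its directions to $\rec P_i$, we obtain
an affine selection $a_S$ of $T$ on $S$. By strict monotonicity,
\begin{equation}\label{e:gS}
\|x-y\|_S^2=\scal{x-y}{a_S(x)-a_S(y)},\quad x,y\in S,
\end{equation}
defines a Euclidean norm on the subspace parallel to $\aff S$.

Let $a_1,a_2$ be affine selections of $T$ on a segment $[x,y]$. In
$\scal{z'-z}{a_1(z')-a_2(z)}\geq0$, let $z'$ tend to an inner point $z$ of the
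segment from either side. This gives $\scal{x-y}{a_1(z)-a_2(z)}=0$, and the same
then holds at the endpoints. So the right side of \eqref{e:gS} is unchanged if
$a_S$ is replaced by any affine selection on $[x,y]$. In particular, the inner
products $\scal{\cdot}{\cdot}_S$ agree on common faces.

Next we construct $\beta$. Fix a direction $e$ of the triangulation, and consider
the polyhedra $S+\RR e$, where $S\in\mathcal S$ has $e$ among its directions.
They cover $C+\RR e$, since for $x\in C$ a cone that contains $(x+se,1)$ for
arbitrarily large $s$ also contains $(e,0)$. Two of them intersect in
$(S\cap S')+\RR e$. On $S+\RR e$, take an affine function with differential
$\scal{\cdot}{e}_S$. Any two of these functions differ by a constant on their
common domain. Near a given point of $C+\RR e$, only polyhedra containing that
point occur, so the functions fit together there once they are normalized to
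vanish at the point. The convex set $C+\RR e$ is simply connected. Hence these
local primitives yield a function $\beta(\cdot,e)$ on $C+\RR e$ with differential
$\scal{\cdot}{e}_S$ on each $S+\RR e$. This is \eqref{e:beta}.

Lemma~\ref{l:simplex} now gives a map $w_0\colon C\to\RR^N$ such that each $S$ is
a finite union of polyhedra $D$ on which $w_0$ is an affine isometry for
$\|\cdot\|_S$. Let $p=(x,x^*)$ and $p'=(y,y^*)$ belong to
$P_i\cap(D\times\RR^n)$. If $x\neq y$, then $[p,p']$ is the graph of an affine
selection on $[x,y]$, so $q(p-p')=\|x-y\|_S^2=\|w_0(x)-w_0(y)\|^2$. For $x=y$ this
is trivial. Thus $(x,x^*)\mapsto w_0(x)$ is a folding, and Theorem~\ref{t:main}
applies.
\end{proof}

\begin{corollary}\label{c:res}
If $T\colon\RR^n\To\RR^n$ is maximally monotone and piecewise polyhedral, then
$T+\varepsilon\Id$ is elementary for every $\varepsilon>0$, and so is the
resolvent $(\Id+T)^{-1}$.
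\end{corollary}

\begin{proof}
The operator $T+\varepsilon\Id$ satisfies the hypotheses of
Theorem~\ref{t:strict}.
\end{proof}

The matrix $A$ in Theorem~\ref{t:main} has a skew part. For subdifferentials of
strictly convex functions, the skew part can be avoided. This needs the full
strength of Lemma~\ref{l:sort}(ii).

\begin{theorem}\label{t:plq}
Let $f\colon\RR^n\to\left]-\infty,+\infty\right]$ be proper, convex and piecewise
linear-quadratic. Suppose that $f$ is strictly convex on $\ri\dom f$, or that $f$
is finite and differentiable on $\RR^n$. Then $f$ is a QP function.
\end{theorem}

\begin{proof}
By Fact~\ref{f:conj} and Lemma~\ref{l:fitz}(i), the second case follows from the
first. In the first case we work in $\aff\dom f$, so we may assume that
$C=\dom f$ has nonempty interior and that $n\geq1$.

\emph{Step 1: Homogenization.}
Triangulate $\widehat C$ so that $f$ is quadratic on the section of each cone.
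From now on $\sigma$ and $\tau$ denote cones of dimension $n+1$; these cover
$\widehat C$. Let $G_\sigma$ be the symmetric bilinear form on $\RR^{n+1}$ with
$G_\sigma(p,p)=2f(x)+\Lambda$ for $p=(x,1)\in\sigma$. By strict convexity,
$G_\sigma$ is positive definite on $t=0$. Fix $\Lambda$ so large that, for some
$\eta>0$, we have $\|p\|_\sigma^2:=G_\sigma(p,p)\geq\eta\|p\|^2$ for all $p$ and
$\sigma$.

The formula $\rho(p)=\|p\|^2_\sigma$, for $p\in\sigma$, defines a continuous
function on $\widehat C$. Consistency is clear for $t>0$. At $(e,0)$, the value
is $\lim_{s\to\infty}2f(x+se)/s^2$, and this does not depend on $x\in C$, because
$|f(x)-f(y)|=O\big((1+\|x\|+\|y\|)\|x-y\|\big)$ on $C$.

Let $p$, with $t>0$, lie in the relative interior of a common facet of $\tau$ and
$\sigma$. The functional $G_\sigma(p,\cdot)-G_\tau(p,\cdot)$ vanishes on that
facet. By convexity of $f$, it is nonnegative on the vectors $(v,0)$ that point
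into $\sigma$. Every vector is such a horizontal vector plus a multiple of $p$,
so the functional is nonnegative on all vectors that point into $\sigma$. Hence
$\rho-\eta\|\cdot\|^2$ is convex on every segment in the interior of
$\widehat C$ that avoids the cones of dimension less than $n$ and is transversal
to the facets. By continuity, it is convex on $\widehat C$. The gradient
inequality, first at interior points $p'$ of $\tau$ and then by continuity, reads
\begin{equation}\label{e:strong}
\rho(p)+\rho(p')-2G_\tau(p,p')\geq\eta\|p-p'\|^2,
\quad\forall p\in\widehat C,\ \forall p'\in\tau.
\end{equation}

\emph{Step 2: A uniform gap.}
Fix $\sigma$ and $\tau$. For a set $I$ of common generators, let $\pi_I$ and
$\pi_I'$ be the orthogonal projections with kernel $\spa I$ for $G_\sigma$ and
$G_\tau$, respectively. We claim that there is $\varepsilon>0$ such that, for all
$p\in\sigma$ and $p'\in\tau$, some $I$ satisfies
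\begin{equation}\label{e:gap}
G_\tau(\pi_Ip,p')\leq(1-\varepsilon)\|\pi_Ip\|_\sigma\|\pi_I'p'\|_\tau .
\end{equation}
Suppose instead that $p_k,p_k'$ violate \eqref{e:gap} for $\varepsilon=1/k$ and
every $I$. Let $\lambda_k(v)$ be the coefficient of $p_k'$ at a generator $v$ of
$\tau$. Call $I$ \emph{dominant} if, along a subsequence, $\lambda_k(v)>0$ and
$\lambda_k(v')/\lambda_k(v)\to0$ for all $v\in I$ and $v'\notin I$. The empty set
is dominant. Take a largest dominant set $I$ of common generators, and pass to
its subsequence. Since \eqref{e:gap} fails, $\pi_Ip_k\neq0$. Put
$a_k=\pi_Ip_k/\|\pi_Ip_k\|_\sigma\in\sigma+\spa I$.

If $\pi_I'p_k'=0$, then $p_k'$ is a combination of $I$ with positive
coefficients, so $p_k'+sa_k\in\sigma$ for small $s>0$. Applying \eqref{e:strong}
to this point and $p_k'$ gives $s^2-2sG_\tau(a_k,p_k')\geq0$. Thus
$G_\tau(a_k,p_k')\leq0$, which contradicts the failure of \eqref{e:gap}.

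We may therefore rescale $p_k'$ so that $a_k'=\pi_I'p_k'$ has
$\|a_k'\|_\tau=1$. The coefficients of $p_k'$ outside $I$ are those of $a_k'$.
They are bounded, and their sum is bounded away from $0$. By dominance, all
coefficients of $z_k=p_k'-a_k'\in\spa I$ at the members of $I$ tend to $+\infty$.
So $z_k+a_k\in\sigma$ for large $k$. Applying \eqref{e:strong} to $z_k+a_k$ and
$p_k'=z_k+a_k'$, we get
\begin{equation*}
\eta\|a_k-a_k'\|^2\leq2-2G_\tau(a_k,p_k')<2/k .
\end{equation*}
Along a subsequence, $a_k$ and $a_k'$ have a common limit $a\notin\spa I$, and
$a\in(\sigma+\spa I)\cap(\tau+\spa I)$. Adding a large multiple of
$\sum_{v\in I}v$ to $a$ gives a point of the face $\sigma\cap\tau$. Hence the
generators of $\tau$ outside $I$ at which $a$ has a positive coefficient are
common generators, and there is at least one. Adjoining them to $I$ produces a
larger dominant set. This contradiction proves the claim.

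\emph{Step 3: The quadratic program.}
Choose $\varepsilon$ to work for all pairs $\sigma,\tau$. Apply
Lemma~\ref{l:sort} to the spaces $(\RR^{n+1},G_\sigma)$, with the generators of
$\sigma$ as bases. By parts (i) and (iii), we get a piecewise linear map
$w\colon\widehat C\to\RR^N$ with $\|w\|^2=\rho$. Let $p\in\sigma$ and
$p'\in\tau$, and take $I$ as in \eqref{e:gap}. Part (ii) gives
\begin{equation}\label{e:dom}
\scal{w(p)}{w(p')}\geq G_\tau(p-\pi_Ip,\,p'-\pi_I'p')+G_\tau(\pi_Ip,p')
=G_\tau(p,p').
\end{equation}
The convex hull $\mathcal K$ of the graph of $w$ is a finitely generated cone.
Let $(p',z)\in\mathcal K$, say $p'=\sum p_j$ and $z=\sum w(p_j)$, and choose
$\tau\ni p'$. By \eqref{e:dom},
$\scal{z}{w(p')}\geq G_\tau(p',p')=\|w(p')\|^2$. Thus $\|z\|\geq\|w(p')\|$, and
we conclude that
\begin{equation*}
f(x)=\inf\big\{\tfrac12\|z\|^2-\tfrac12\Lambda\mid(x,1,z)\in\mathcal K\big\},
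\quad\forall x\in\RR^n.\qedhere
\end{equation*}
\end{proof}

\subsection{An example and comments}

\begin{example}\label{ex:main}
Let $R(x_1,x_2)=(-x_2,x_1)$, write $s_+=\max\{s,0\}$, and define
$f\colon\RR^2\to\RR$ by
\begin{equation*}
f(x)=\tfrac12\|x\|^2+\sum_{j=0}^3\psi(R^jx),\qquad
\psi(x_1,x_2)=(x_1-1)_+(x_2+1)_+ .
\end{equation*}
Then the following hold.
\begin{enumerate}
\item[(i)] $f$ is convex and piecewise linear-quadratic with five pieces. Hence
$\partial f$ is maximally monotone and piecewise polyhedral
\cite[Proposition~12.30]{RW}.
\item[(ii)] $\partial f$ is not elementary, and $f$ is not a QP function.
\item[(iii)] For $\varepsilon>0$, the operator $\partial f+\varepsilon\Id$ is
elementary. In any representation of it as in Theorem~\ref{t:main}(iv), the
polyhedron $C$ needs more than $\tfrac12\log_2\tfrac1{32\varepsilon}$
inequalities. So the size of a representation cannot be bounded in terms of $n$
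and the number of pieces.
\end{enumerate}
\end{example}

\begin{proof}
(i) The square $[-1,1]^2$ and the four rotations of the quadrant
$D=\{x_1\geq1,\ x_2\geq-1\}$ tile the plane like a pinwheel. We have
$f\circ R=f$, $f=\tfrac12\|\cdot\|^2$ on the square, and
\begin{equation}\label{e:D}
f(x)=\tfrac12(x_1+x_2)^2+x_1-x_2-1,\quad\forall x\in D.
\end{equation}
So $f$ is convex on each piece. Along any line, each $\psi\circ R^j$ is
nonnegative and vanishes at its breakpoints, so its derivative can only jump
upward. Hence $f$ is convex.

(ii) and (iii): Let $\varepsilon\geq0$ and $T=\partial f+\varepsilon\Id$. For
$r\geq0$, the points $a_r=(1,r-1)$ and $b_r=(r+1,-1)$ lie in $D$. By
\eqref{e:D} and the closedness of $\gra\partial f$, the vector
$y_r^*=(r+1,r-1)$ is a subgradient of $f$ at both. So
\begin{equation*}
p_r=(a_r,y_r^*+\varepsilon a_r)\quad\text{and}\quad
p_r'=(b_r,y_r^*+\varepsilon b_r)
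\end{equation*}
belong to $\gra T$, and $d_1(p_r,p_r')=\sqrt{2\varepsilon}\,r$. Let $R$ act on
both components; it then preserves $\gra T$ and $q$. Since $b_r=R^{-1}a_{r+2}$,
we have $d_1(p_r',R^{-1}p_{r+2})=0$. Four such pairs of links make one turn of a
spiral, and so
\begin{equation*}
d(p_r,p_{r+8})\leq\sqrt{2\varepsilon}\,(4r+12).
\end{equation*}
On the other hand, $d_1(p_r,p_s)=\sqrt{1+\varepsilon}\,|r-s|$.

Let $J\geq0$ be an integer with $32\varepsilon J^2\leq1$. Then
$d(p_{8j},p_{8j+8})<8$ for $0\leq j<J$, and hence
\begin{equation*}
d(p_{8i},p_{8j})<8(j-i)\leq d_1(p_{8i},p_{8j}),\quad0\leq i<j\leq J.
\end{equation*}
By Lemma~\ref{l:modes}(iii), if $T$ has $c$ modes, then $c\geq J+1$.

For $\varepsilon=0$, the integer $J$ is arbitrary. So $\partial f$ is not
elementary by Lemma~\ref{l:modes}, and $f$ is not a QP function by
Lemma~\ref{l:fitz}(i). For $\varepsilon>0$, the operator $T$ is elementary by
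Corollary~\ref{c:res}. If $C$ is described by $l$ inequalities and any number of
equations, then $N_C$ has at most $2^l$ nonempty values, and $T$ has $2^l$
modes. Thus $2^l>(32\varepsilon)^{-1/2}$.
\end{proof}

\begin{remark}
By Remark~\ref{r:one}, the dimension in Example~\ref{ex:main} is the smallest
possible. Nor does it help to allow linear relations of the generality
considered in \cite{Yao}, since the proof of Lemma~\ref{l:modes} makes no use of
finite dimension. Let $X$ be any Banach space, let $A\colon X\To X^*$ be a
monotone linear relation, and let $L\colon X\to\RR^2$ be continuous and linear.
If $g$ is a proper convex function on $X$ whose subdifferential has finitely many
values, then $L\triangleright(A+\partial g)$ has finitely many modes, and so it
is not the operator $\partial f$ of Example~\ref{ex:main}.
\end{remark}

\begin{remark}
The closest earlier results known to us are the following.
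\begin{itemize}
\item Fitzpatrick \cite{Fitz} represents every maximally monotone operator by a
convex function; see also Ghoussoub \cite{Gh}. Theorem~\ref{t:main} says when, in
$\RR^n$, a representative can be computed by a convex quadratic program. For the
operator $\partial f$ of Example~\ref{ex:main}, none can.

\item Eaves and Lemke \cite{EL} relate piecewise linear systems to linear
complementarity problems. Hempel, Goulart and Lygeros \cite{HGL} obtain
continuous piecewise affine maps from the solutions of parametric convex
programs. These results apply to nonmonotone maps too, so their representations
do not certify monotonicity. In Theorem~\ref{t:main}(iv), the matrix is monotone
and the input and output maps $L^*$ and $L$ are adjoint. Example~\ref{ex:main}
shows that this is a real restriction.

\item Li, Rockafellar and Sun \cite{LRS} prove rules under which sums and linear
compositions of piecewise polyhedral operators remain maximally monotone,
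without interiority conditions. By Example~\ref{ex:main}, their class is strictly
larger than the class of elementary maximally monotone operators.

\item It is classical that QP functions are piecewise linear-quadratic
\cite[Chapter~11]{RW}, and penalties defined through convex quadratic programs
are widely used in estimation \cite{ABP}. Theorem~\ref{t:plq} proves the converse
for strictly convex functions and for finite differentiable convex ones.
Example~\ref{ex:main} refutes it in general.

\item Zalgaller \cite{Zal}, in low dimensions, and Krat \cite{Krat} showed that a
compact $r$-dimensional polyhedral space admits a piecewise linear
length-preserving map into $\RR^r$. Lemma~\ref{l:simplex} is a result of this
kind, with no control of the target dimension. In return it handles unbounded
pieces and prescribed congruences, and Lemma~\ref{l:sort} supplies the inequality
needed for Theorem~\ref{t:plq}. The device of sorting the values of finitely many
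linear functionals also underlies Almgren's embedding of unordered tuples; see
\cite{DS}.
\end{itemize}
\end{remark}

\begin{problem}
Let $f$ be a proper, convex, piecewise linear-quadratic function on $\RR^n$ such
that $\partial f$ is elementary. Must $f$ be a QP function?
\end{problem}

\end{document}
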